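# Sharp limits of variable selection for partially linear quantile regression models with a locally sparse nonparametric component and missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the linear coefficients of a partially linear quantile regression model can be estimated and selected when the nonparametric component $\theta(U)$ vanishes outside an unknown set of probability at most $s$. Responses are missing at random, $N$ of them are observed, and the linear covariates may be functions of $U$. We assume a fixed number of bounded covariates, errors that are regular at their quantile, and a margin in the majority condition that identifies the coefficients.

If $\theta$ is Hölder of order $r$ on $[0,1]^q$ and $U$ has a density bounded above and below, the minimax error and the smallest selectable signal both have exact order
$$N^{-1/2}+sN^{-\frac r{2r+q}}\big\{\log\big(e+s^2N^{\frac q{2r+q}}\big)\big\}^{-\frac{r+q}{2r+q}}.$$
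For $r\ge2q$ we also find the rate at every level of residual variation of the covariates given $U$.

If instead $U$ indexes $K$ cells of comparable size, at least $(\log K)^9$ on average, the covariates are constant on cells, and $s$ is fixed, we find the exact asymptotic constant. For an intercept and equally precise cells, the optimal error is $\arcsin\{s/(1-s)\}/\sqrt{\log K}$ standard errors of one cell quantile. All procedures take the parameters of the model class as known.

**Keywords:** Quantile regression, Partially linear model, Variable selection, Local sparsity, Minimax theory.

**2000 AMS Classification:** 62G08, 62G20, 62C20

## 1. Introduction

Quantile regression [1] describes the effect of covariates on a chosen part of the response distribution. Its partially linear version is
$$Y_i=X_i^T\beta+\theta(U_i)+\varepsilon_i,\qquad P(\varepsilon_i\le0\mid X_i,U_i)=\tau,\qquad i=1,\dots,n,\tag{1.1}$$
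where $\beta\in\mathbb R^p$ and the observations are independent and identically distributed. The response is observed when $\delta_i=1$, and $\delta_i$ is independent of $Y_i$ given $(X_i,U_i)$. The $N=\sum_i\delta_i$ complete cases then obey (1.1). We condition on the $\delta_i$ and write $P$ for the complete-case law. Only $N\to\infty$ is required, so the missing rate may tend to one.

Estimation in (1.1) was studied by He and Shi [2] and Lee [3], and with missing responses by Lv and Li [4]. This theory identifies $\beta$ from the variation of $X$ given $U$. That source of information disappears when a covariate is determined by time, location or treatment centre. The difficulty is known as concurvity [5] or spatial confounding [6].

Tang and Zhao [7] proposed penalizing both $\beta$ and the B-spline coefficients of $\theta$, so that selection would not suffer from a poor estimate of $\theta$. Sparse B-spline coefficients describe a function that vanishes on part of its domain. Their design condition requires a nonsingular second moment matrix of $X$, but no variation given $U$. It allows $X=U-1/2$, for which smoothness of $\theta$ does not identify $\beta$, so sparsity has to do the work. For the doubly penalized estimator of $\beta$ they state the rate $n^{-r/(2r+1)}$. This raises a basic question: how much does the sparsity of $\theta$ reveal about $\beta$?

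Several lines of work are related.

- Locally sparse function estimators appear in [8], and sparse incidental parameters in [9, 10]. Efficiency gains from selecting a nuisance model are studied in [11]. Such gains can fail to be uniform [12], so we use a minimax criterion.
- Identification by a valid majority is familiar from instrumental variables [13].
- The closest problem is estimating the null mean of a sparse Gaussian sequence [14, 15]. Kotekal and Gao [16] determined its minimax rate up to constants. With a small fixed fraction of outliers among $K$ observations, that rate is $1/\sqrt{\log K}$.
- For the $L_1$ norm of a smooth univariate signal, polynomial approximation at one bandwidth gives the rate $(N\log N)^{-r/(2r+1)}$ [17]. This is sharp on Besov balls with finite integrability index [19].

We answer the question in two settings. In both, $p$ is fixed, $X$ is bounded, and the errors may be heteroscedastic but are regular at zero. Every normalized linear combination of $X$ must stay away from zero with probability exceeding $2s$ by a margin.

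For sufficiently large cells with cell-level covariates and fixed $s$, we find the sharp estimation and selection thresholds for each admissible design. For Hölder $\theta$, a design density bounded above and below, and a zero set of arbitrary shape, we find the minimax rate including its logarithm. For $q=1$ and fixed $s$, this rate is strictly faster than $(N\log N)^{-r/(2r+1)}$. We attain it by using a different polynomial degree at each spatial scale. To our knowledge, the constant, the rate and the multiscale estimator are new.

Section 2 treats cells and Section 3 treats smooth functions. Section 4 evaluates the results in examples. Section 5 contains the conditions and all proofs.

## 2. Variable selection via trigonometric estimating functions

Let $U$ take the values $1,\dots,K$, and let $X=x_j$ when $U=j$. In this section we also condition on the design. Cell $j$ contains $n_j$ complete cases, with $\tau$th quantile $q_j=x_j^T\beta+\theta(j)$. At most $sK$ of the $\theta(j)$ are nonzero.

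Let $w_j$ be the error density at zero in cell $j$, and put
$$\bar n=N/K,\qquad T=\sqrt{\log K},\qquad \mathrm{se}_j=\frac{\sqrt{\tau(1-\tau)}}{w_j\sqrt{n_j}},\qquad \psi(t)=\tau-I(t\le0).$$
The thresholds are given by
$$\kappa(y)=\frac{\sin(y\wedge\frac\pi2)}{1+\sin(y\wedge\frac\pi2)},\qquad \Lambda(d)=\frac1K\sum_{j=1}^K\kappa\Big(\frac{T|x_j^Td|}{\mathrm{se}_j}\Big),\qquad \rho_k=\max_{\Lambda(d)\le s}|d_k|.\tag{2.1}$$

The estimator combines Fourier statistics, as in [14, 16], with pairwise comparisons in the manner of Le Cam and Birgé [20]. Fix a small $\alpha>0$ and let $\gamma=(\log K)/\sqrt{\bar n}$. From $\lfloor\alpha n_j\rfloor$ pilot observations in cell $j$, compute the empirical distribution function $\hat G_j$, its $\tau$th quantile $\check q_j$, and
$$\hat w_j=\{\hat G_j(\check q_j+\sqrt\gamma)-\hat G_j(\check q_j)\}/\sqrt\gamma .$$
Substituting $\hat w_j$ for $w_j$ gives $\widehat{\mathrm{se}}_j$ and $\hat\rho_k$. From the other $n_j'$ observations form
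$$Z_j(\omega)=e^{\mathrm i\omega\check q_j}\prod_i\Big\{1+\frac{\mathrm i\omega\,\psi(Y_i-\check q_j)}{n_j'\hat w_j}\Big\},\qquad |\omega|\le\Omega_j:=\frac{(1-\alpha)T}{\widehat{\mathrm{se}}_j}.\tag{2.2}$$

The *candidates* are the points $b$ of the lattice $\alpha^2(T\sqrt{\bar n})^{-1}\mathbb Z^p$ such that $|\check q_j-x_j^Tb|\le2\gamma$ in at least $(1-s)K$ cells. For two candidates $b,b'$, put $d=(b-b')/2$ and
$$\omega_j=\operatorname{sgn}(x_j^Td)\min\Big\{\Omega_j,\frac{\pi}{2|x_j^Td|}\Big\},\qquad \varphi_j=\omega_jx_j^Td .$$
Compare them by the antisymmetric statistic
$$V(b,b')=\frac1K\sum_j\frac{\operatorname{Im}\{Z_j(\omega_j)e^{-\mathrm i\omega_jx_j^T(b+b')/2}\}}{1+\sin\varphi_j}.\tag{2.3}$$
Call the pair *far* if $K^{-1}\sum_j\kappa(\varphi_j)\ge s+\alpha$. Accept $b$ if $V(b,b')>0$ for every candidate $b'$ far from it. Let $\hat\beta_k$ be the midrange of the $k$th coordinates of the accepted points. Here and below, an estimator is set to zero when its construction is undefined.

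**2.1. Theorem.** *Assume C1–C3 of Section 5, with $s\in(0,1/2)$ fixed and $K\to\infty$. Let $\alpha\to0$ sufficiently slowly. For every $\zeta>0$, uniformly over the model,*
$$\Pr\{|\hat\beta_k-\beta_k|\le(1+\zeta)\rho_k\ \text{for all }k\}\to1 .$$
*If every nonzero coefficient satisfies $|\beta_k|\ge2(1+\zeta)\rho_k$, then $\{k:|\hat\beta_k|>(1+\zeta)\hat\rho_k\}$ is the support of $\beta$ with probability tending uniformly to one.*

The next theorem shows that neither constant can be reduced, for any admissible design.

**2.2. Theorem.** *Fix $s\in(0,1/2)$, designs satisfying C2 and C3, and numbers $w_j\in[2c_0,1/(2c_0)]$. Define $\rho_k$ by (2.1). Consider the models satisfying C1–C3 whose error densities at zero are within a factor $1\pm\bar n^{-1/4}$ of these $w_j$. For every $k$, every $\zeta\in(0,1)$ and every estimator $\bar\beta$,*
$$\liminf_{K\to\infty}\ \sup\ \Pr\{|\bar\beta_k-\beta_k|\ge(1-\zeta)\rho_k\}\ge\tfrac12 .$$
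*If the nonzero coefficients are only required to satisfy $|\beta_k|\ge2(1-\zeta)\rho_k$, every selection rule has maximal error probability at least $1/2-o(1)$.*

**2.3. Remark.** The number $2s$ in C2 cannot be lowered. Suppose that $x_j^Tv\ne0$ in at most $2\lfloor sK\rfloor$ cells, for some $v\neq0$. Splitting those cells into two halves gives two admissible functions $\theta$ under which $\beta$ and $\beta+v$ generate the same distribution.

## 3. Variable selection via multiscale weighted estimating functions

Now let $U\in[0,1]^q$, let $\theta$ be Hölder of order $r$, and let $P\{\theta(U)\ne0\}\le s$. Suppose that $E\operatorname{Var}(X\mid U)\ge\sigma^2I_p$. The value $\sigma=0$ is allowed, and both $s$ and $\sigma$ may depend on $N$. Define
$$\mathcal R_N=\frac1{\sqrt N}+\min\Bigg\{\frac{s\,N^{-r/(2r+q)}}{\{\log(e+s^2N^{q/(2r+q)})\}^{(r+q)/(2r+q)}},\ \frac1{\sigma\sqrt N}\Bigg\}.\tag{3.1}$$
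When the second entry of the minimum is smaller, we take $\tilde\beta$ to be the conventional one-step estimator (5.7). Otherwise we proceed as follows.

With a small constant $c_*>0$, put
$$\lambda=\max\{1,c_*\log(e+s^2N^{q/(2r+q)})\},\qquad H=\lceil(N/\lambda)^{1/(2r+q)}\rceil^{-1},$$
$$K=H^{-q},\qquad a=H^r,\qquad\eta=a/\lambda,\qquad r'=\min(r,1).\tag{3.2}$$
Thus $Na^2/K\asymp\lambda$, and $s\eta$ has the order of the first entry of the minimum in (3.1). Divide $[0,1]^q$ into $K$ *cells* $I$ of side $H$. Divide the range of $X$ into finitely many cubes of diameter $c_0/2$, called *boxes*. Write $\psi_b=\psi(Y-X^Tb)$.

The aim is a weight whose expectation is close to $\Phi(\{x^T(\beta-b)+\theta(u)\}/h)$, where
$$\Phi(y)=\int_{-1}^1(1-|t|)e^{\mathrm ity}\,dt=\frac{\sin^2(y/2)}{(y/2)^2}.$$
The resolution $h$ will go down to order $\eta$. Individual weights may be very noisy, but their noise averages out across cells.

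We use independent subsamples. Let $P_1$ and $P_3$ be empirical means of size $\lfloor N/4\rfloor$. A *Poisson mean of size $N'$* is $1/N'$ times a sum over a Poisson$(N')$ number of fresh observations. Let $P_2$ be one of size $N/8$. Step 3 uses further ones of total size $N/8$, so the data suffice with probability tending to one. The constants $\alpha,\alpha_1,M_1,M_2,j_0,j_1,D,c_*$ are fixed in Section 5.

*Step 1.* Let $A$ range over products of a box and a cell. Let $\check\beta$ minimize
$$Q(b)=\min_{\mathcal S}\sum_{A\in\mathcal S}|P_1(\psi_b1_A)|,$$
where $\mathcal S$ ranges over collections whose union has $P_1$-mass at least $1-s-2\alpha$.

*Step 2.* Keep a cell $I$ if $|P_2(\psi_{\check\beta}1_{I'})|\le M_2a/K$ for every dyadic subcube $I'\subset I$ of depth $j_0$. Put
$$\hat\nu(A)=a^{-1/2}P_2\{1_A\,I(0<Y-X^T\check\beta\le\sqrt a)\},\qquad J=\lceil(\log_2\lambda)/r'\rceil+j_1 .$$
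For $z=(x,u)$ and $0\le j\le J$, let $A_j$ be the depth-$j$ dyadic subcube of a cell that contains $u$, with $x$ unrestricted. Let $A_{J+1}$ be the restriction of $A_J$ to the box of $x$. Call $z$ *retained* if its cell is kept and $\hat\nu(A_{J+1})>\alpha_1\hat\nu(A_J)$.

*Step 3.* Let $D_j=\lceil D\lambda2^{-jr'/2}\rceil$. Take Poisson means $P_{j,g}$ of equal size, for $0\le j\le J+1$ and $1\le g\le D_j$. For retained $z$ define
$$\hat\Delta_{j,g}=\frac1hP_{j,g}\Big[\psi_b\Big\{\frac{1_{A_j}}{\hat\nu(A_j)}-\frac{1_{A_{j-1}}}{\hat\nu(A_{j-1})}\Big\}\Big],$$
omitting the second fraction when $j=0$, and
$$\hat W_{b,h}(z)=\int_{-1}^1(1-|t|)\prod_{j=0}^{J+1}\Big\{\sum_{k=0}^{D_j}\frac{(\mathrm it)^k}{k!}\prod_{g=1}^k\hat\Delta_{j,g}\Big\}dt.\tag{3.3}$$
This number is real. At all other points put $\hat W_{b,h}(z)=0$.

*Step 4.* Let $h_l=2^l\eta$, $l_*=\lceil\log_2\lambda\rceil$ and $b_{l_*+1}=\check\beta$. For $l=l_*,\dots,0$, let $b_l$ maximize $P_3\hat W_{b,h_l}$ over the points of $(\alpha c_0h_l/\sqrt p)\mathbb Z^p$ within $3M_1h_l$ of $b_{l+1}$. Finally, let
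$$\tilde\beta\in\operatorname*{argmin}_{\|b-b_0\|\le M_1\eta}\big\|P_3\big(\hat W_{b_0,M_1\eta/c_0}X\psi_b\big)\big\|.\tag{3.4}$$

**3.1. Theorem.** *Assume C1, C2, C4 and C5 of Section 5. Thus $r>0$ is arbitrary when $\sigma=0$, and $r\ge2q$ otherwise. Uniformly over the model,*
$$\|\tilde\beta-\beta\|=O_p(\mathcal R_N).$$
*If all nonzero coefficients have absolute value at least $\mu_N$, where $\mu_N/\mathcal R_N\to\infty$, then thresholding $\tilde\beta$ at $\mu_N/2$ recovers the support with probability tending uniformly to one.*

The matching lower bound holds even when the design law and the error law are known.

**3.2. Theorem.** *Let the law of $(X,U)$ satisfy C2 and C4. Suppose that $E\{X^Tv-m(U)\}^2\le\sigma^2$ for a unit vector $v$ and a function $m$ of Hölder-$r$ norm at most $1/c_0$. Let the errors be normal, independent of $(X,U)$, with $\tau$th quantile zero and density one there.*

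*There is a constant $c>0$ such that, for large $N$, every estimator $\bar\beta$ satisfies*
$$\sup_{\beta,\theta}\Pr\{\|\bar\beta-\beta\|\ge c\mathcal R_N\}\ge\tfrac13,$$
*where $\theta$ ranges over the functions allowed by C4. Every selection rule also has maximal error probability at least $1/3$ over the vectors whose nonzero coefficients are at least $c\mathcal R_N$ in absolute value.*

**3.3. Remark.** Take $U$ uniform and $X=(1,U_1,\dots,U_1^{p-1})^T+\sigma V$, where $U_1$ is the first coordinate of $U$ and $V$ is independent and uniform on $[-\sqrt3,\sqrt3]^p$. No nonzero linear combination of $X$ has an atom at zero. By compactness, for any $\bar s<1/2$ and small enough $c_0$, C2 holds for all $s\le\bar s$ and $0\le\sigma\le1$. This design meets the design requirements of both theorems. Hence (3.1) is the minimax rate over these classes.

## 4. Numerical illustrations

The following values are evaluations of the asymptotic formulas. No simulation is reported.

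**4.1. Cell-level covariates.** Suppose that all cells have the same standard error $\mathrm{se}$. For $x_j=1$, (2.1) gives
$$\rho_1=\frac{\mathrm{se}}{\sqrt{\log K}}\arcsin\frac s{1-s}.$$
At $s=0.1,0.2,0.3,0.4$ the arcsine factor is $0.111$, $0.253$, $0.443$ and $0.730$. The error is therefore asymptotically negligible relative to one cell's standard error, although a fixed fraction of the cells is shifted arbitrarily.

Next let $x_j=(1,z_j)^T$, where $z_j$ indicates a treatment given in half of the cells, and let $s<1/4$. Since $\kappa$ is concave and $\kappa(0)=0$, it is subadditive. The maximum in (2.1) is therefore attained by perturbing one arm only, and the selection threshold for the treatment is
$$2\rho_2=\frac{2\,\mathrm{se}}{\sqrt{\log K}}\arcsin\frac{2s}{1-2s}.$$

**4.2. Smooth functions.** For $q=1$, $r=2$, $\sigma=0$ and fixed $s>0$, the rate is $N^{-2/5}(\log N)^{-3/5}$. In general, $\mathcal R_N=O(N^{-1/2})$ exactly when
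$$\min\{sN^{q/(4r+2q)},\,1/\sigma\}=O(1).$$
Take $q=1$ and $\sigma=0$, and measure the support of $\theta$ in the customary $K\asymp N^{1/(2r+1)}$ knot intervals. Uniform root-$N$ estimation is then possible exactly when its allowed length is that of $O(\sqrt K)$ intervals.

## 5. Proofs of Theorems

The quantities $p,q,r,\tau$, $c_0\in(0,1/2)$ and $L$ are fixed. For the lower bounds, $L$ is taken large enough in terms of $\tau$ and $c_0$. The letters $c,C$ denote positive constants that may change between occurrences. All order statements are uniform over the model.

**C1.** The conditional distribution function of the error satisfies, for all $t$,
$$|F(t\mid x,u)-\tau-w(x,u)t|\le Lt^2,\qquad c_0\le w(x,u)\le1/c_0 .$$

**C2.** We have $\|X\|\le1/c_0$, and $P(|X^Tv|\ge c_0)\ge2s+c_0$ for every unit vector $v$. In Section 2, this probability means the fraction of cells.

**C3.** The design has the cell structure of Section 2, with $c_0\bar n\le n_j\le\bar n/c_0$ and $\bar n\ge(\log K)^9$. At most $sK$ of the $\theta(j)$ are nonzero.

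**C4.** The density of $U$ on $[0,1]^q$ lies in $[c_0,1/c_0]$. The function $\theta$ has Hölder-$r$ norm at most $1/c_0$, and $P\{\theta(U)\ne0\}\le s$. The norm controls the derivatives up to order $\lceil r\rceil-1$ and the Hölder constant, with exponent $r-\lceil r\rceil+1$, of those of highest order.

**C5.** We have $E\operatorname{Var}(X\mid U)\ge\sigma^2I_p$ with $0\le\sigma\le1$. If $\sigma>0$, then $r\ge2q$.

No continuity of $w$, the design density or the response probability is assumed. By C1 and monotonicity, $F(t\mid x,u)-\tau$ has the sign of $t$, and
$$c(|t|\wedge1)\le|F(t\mid x,u)-\tau|\le C|t|.\tag{5.1}$$
For an empirical mean $P_n$ and a fixed square-integrable $f$, the maximal inequality for VC classes [22, Theorems 2.6.7 and 2.14.1] gives
$$E\sup_b|(P_n-P)(f\psi_b)|\le C(Pf^2/n)^{1/2}.\tag{5.2}$$
The lower bounds allow randomized estimators. They hold the law of $(X,U,\delta)$ fixed, so the incomplete records carry no information there.

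**5.1. Lemma.** *Assume C1–C3 with $s$ fixed. Every ray from the origin meets $\{\Lambda=s\}$. On that set $\|d\|\asymp(T\sqrt{\bar n})^{-1}$, and $\rho_k$ has the same order. For $\zeta\in(0,1)$ there is $c_\zeta>0$ such that $\Lambda(d)=s$ implies*
$$\Lambda((1+\zeta)d)\ge s+c_\zeta,\qquad \Lambda((1-\zeta)d)\le s-c_\zeta .$$

*Proof.* Along each ray $\Lambda$ is continuous and nondecreasing. It starts at zero, and by C2 its limit is at least $s+c_0/2$.

Let $\Lambda(d)=s$ and put $y_j=T|x_j^Td|/\mathrm{se}_j$. Since $\kappa(y)\le y$, we have $T\sqrt{\bar n}\|d\|\ge c$. Choose $y_0<\pi/2$ with $s/\kappa(y_0)\le2s+c_0/2$. At most this fraction of the $y_j$ exceed $y_0$. By C2, at least a fraction $c_0/2$ of the cells therefore have both $y_j\le y_0$ and $|x_j^Td|\ge c_0\|d\|$.

It follows that $T\sqrt{\bar n}\|d\|\le C$, and that $y_j\in[c,y_0]$ in these cells. The two inequalities follow because $\kappa$ is continuous and strictly increasing on $[0,\pi/2]$. □

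### Proof of Theorem 2.1

*Proof.* First fix $\alpha$. Let $G_j$ be the response distribution function in cell $j$. By the Dvoretzky–Kiefer–Wolfowitz inequality and C1, with probability tending to one,
$$\|\hat G_j-G_j\|_\infty\le\gamma,\qquad|\check q_j-q_j|\le\gamma,\qquad|\hat w_j-w_j|\le C\sqrt\gamma\qquad\text{for all }j.$$
Condition on such a pilot sample.

A lattice point $b^\circ$ nearest to $\beta$ is a candidate. Any candidate $b$ satisfies $|x_j^T(b-\beta)|\le3\gamma$ in at least $(1-2s)K$ cells. By C2, $\|b-\beta\|\le3\gamma/c_0$. There are consequently $O(T^{3p})$ candidates.

By C1, $\{\tau-G_j(\check q_j)\}/\hat w_j=q_j-\check q_j+O(\gamma^{3/2})$. Hence, for $|\omega|\le\Omega_j$,
$$EZ_j(\omega)=e^{\mathrm i\omega q_j}+O(T^4\bar n^{-1/4}+T^6\bar n^{-1})=e^{\mathrm i\omega q_j}+o(1),$$
$$E|Z_j(\omega)|^2\le\exp\Big[\frac{\omega^2\{\tau(1-\tau)+O(\gamma)\}}{n_j'\hat w_j^2}\Big]\le K^{1-\alpha+o(1)}.$$

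Consider the $j$th summand of $V(b^\circ,b')$. If $\theta(j)=0$, its mean is $\kappa(\varphi_j)+O(\alpha^2)+o(1)$. In any cell its mean is at least
$$-\frac1{1+\sin\varphi_j}-o(1)=\kappa(\varphi_j)-1-o(1).$$
For a far pair, therefore, $EV(b^\circ,b')\ge\alpha-C\alpha^2-o(1)$, and the variance is at most $K^{-\alpha+o(1)}$. For small $\alpha$, Chebyshev's inequality and a union bound show that $b^\circ$ is accepted with probability tending to one.

By antisymmetry, two accepted points cannot be far. Their half-difference $d$ thus satisfies $\Lambda((1-2\alpha)d)<s+\alpha$. If $\alpha\le c_\zeta$, Lemma 5.1 gives $|d_k|\le(1+\zeta)\rho_k/(1-2\alpha)$. Consequently
$$|\hat\beta_k-\beta_k|\le\Big(\frac{1+\zeta}{1-2\alpha}+C\alpha^2\Big)\rho_k .$$
Both $\zeta$ and $\alpha$ can be arbitrarily small, and all bounds are uniform. A diagonal choice of $\alpha=\alpha_K$ proves the first assertion.

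Since $\max_j|\hat w_j/w_j-1|\to0$ in probability, monotonicity of $\kappa$ gives $\hat\rho_k/\rho_k\to1$ in probability. The first assertion, applied with $\zeta/2$, now yields the second. □

### Proof of Theorem 2.2

*Proof.* Let $d^*$ attain $\rho_k$, so that $\Lambda(d^*)=s$, and put $d=(1-\zeta)d^*$. For an arbitrary $\beta^*$, we construct priors under $\beta^*+d$ and $\beta^*-d$ that are asymptotically indistinguishable. They are independent across cells. Fix $\alpha>0$ small in terms of $\zeta$.

*A family for one cell.* Let $f_0$ be the normal density with $\tau$th quantile zero and $f_0(0)=1$. By approximating $\psi$ in $L_2(f_0)$, choose a smooth function $\chi$, bounded together with its derivative, such that
$$\int\chi f_0=0,\qquad\int\chi^2f_0=1,\qquad\iota:=\int\psi\chi f_0\ge(1-\alpha)\sqrt{\tau(1-\tau)}.$$
For small $t$, the density $f_t=f_0(1+t\chi)$ has $\tau$th quantile $\iota t+O(t^2)$. Let the responses in cell $j$ be distributed as $x_j^T\beta^*+V/w_j$, with $V\sim f_t$.

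Under $\beta^*\pm d$, the value $\theta(j)$ vanishes at a point $t=t_\pm$ near zero. Write $t=(t_++t_-)/2+z/\sqrt{n_j}$, reversing the sign of $z$ if necessary, so that $t_\pm$ correspond to $z=\pm y$ with $y\ge0$. Put $T'=(1+2\alpha)T$. For small $\alpha$ and large $K$,
$$\varphi:=T'y\le(1-\zeta/2)\,T|x_j^Td^*|/\mathrm{se}_j.\tag{5.3}$$
We use only real values $|z|\le T^2+1$. For these, $t=o(\bar n^{-1/4})$, so the error laws belong to the stated class.

*The priors.* If $\varphi=0$, take $z=0$ under both priors. If $\varphi\ge\pi/2$, take $z=\pm y$ with equal probabilities under both. In these cases the two mixtures coincide, and $\theta(j)\neq0$ with probability $\kappa(\varphi)$.

For $0<\varphi<\pi/2$ we use a damped form of the classical interpolation formula behind Bernstein's inequality [21]. Choose $A\in[T^2,T^2+1]$ to be a multiple of $\pi/T'$, and set
$$R(z)=\frac{2y\cos\varphi\;e^{-\alpha(z^2-y^2)}}{(z^2-y^2)\cos T'z}.$$
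Its residues at $\pm y$ are $\pm1$. At $z_l=(l+\frac12)\pi/T'$ the residue is $(-1)^{l+1}u_l$, where
$$u_l=\frac{2\varphi\cos\varphi\;e^{-\alpha(z_l^2-y^2)}}{(l+\frac12)^2\pi^2-\varphi^2}.$$
The partial fraction expansion of the tangent gives $\sum_{l\in\mathbb Z}u_l\le2\sin\varphi$.

Let $\nu$ be the signed measure that places these residues at the poles in $(-A,A)$. It is odd, so its positive and negative parts $\nu^\pm$ have the same mass $1+S$, where $S\le\sin\varphi$. Use $\nu^\pm/(1+S)$ as the prior under $\beta^*\pm d$. Then $\theta(j)\ne0$ with probability at most $S/(1+S)\le\kappa(\varphi)$.

By (5.3) and Lemma 5.1, the expected fraction of nonzero $\theta(j)$ is at most $s-c_{\zeta/2}$. Both priors therefore satisfy C3 with probability tending to one.

*Distance between the mixtures.* Let $L_z$ be the joint density in the cell, which is a polynomial in $z$. Let $p_\pm$ be the two mixtures, and put $\|f\|_*^2=\int|f|^2/(p_++p_-)$. The residue theorem gives
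$$(1+S)(p_+-p_-)=\frac1{2\pi\mathrm i}\oint L_zR(z)\,dz,$$
where the contour bounds the rectangle $|\operatorname{Re}z|\le A$, $|\operatorname{Im}z|\le T$.

For complex $t$ and small real $t'$,
$$\int\frac{|f_t|^2}{f_{t'}}=1+|t-t'|^2\int\frac{\chi^2f_0}{1+t'\chi}.$$
Given $z=x+\mathrm iv$ on the contour, choose $z_l\in(-A,A)$ within $\pi/(2T')$ of $x$. Since $p_++p_-\ge u_lL_{z_l}/2$,
$$\|L_z\|_*^2\le(2/u_l)\exp\{(1+o(1))|z-z_l|^2\}.$$
Also $u_l\ge\varphi\cos\varphi\,e^{-\alpha z_l^2}/(T'A)^2$, $z_l^2/2\le3x^2/4+C$, and $|z^2-y^2|\ge1$. Combining these bounds gives
$$|R(z)|\,\|L_z\|_*\le K^{o(1)}\,\frac{\exp\{-\alpha x^2/4+(\frac12+\alpha)v^2\}}{|\cos T'z|}.$$
On the horizontal sides $|\cos T'z|\ge\sinh(T'T)$, so this is at most $K^{-1/2-\alpha+o(1)}$. On the vertical sides $|\cos T'z|\ge1$, and the factor $e^{-\alpha A^2/4}$ is smaller than every power of $1/K$. Minkowski's inequality yields
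$$\|p_+-p_-\|_*^2\le K^{-1-2\alpha+o(1)}.$$
This quantity bounds the squared Hellinger distance in one cell. Summing over cells shows that the total variation distance between the full mixtures tends to zero.

Every test between $\beta^*\pm d$ thus has maximal error at least $1/2-o(1)$. Their $k$th coordinates differ by $2(1-\zeta)\rho_k$, which proves the estimation bound. For selection, choose $\beta^*-d$ to have $k$th coordinate zero and all other coordinates one. □

We turn to Section 3. For a cell $I$, put $R_I=1+\sup_I|\theta|/a$. At a point $z=(x,u)$, the symbol $R_I$ refers to the cell containing $u$.

**5.2. Lemma.** *Under C4, the oscillation of $\theta$ on a depth-$j$ subcube of $I$ is at most $CR_Ia2^{-jr'}$. For every $\alpha>0$ there is $R_0$ such that $R_I>R_0$ implies $P\{\theta(U)=0\mid U\in I\}\le\alpha$.*

*Proof.* The Taylor polynomial $\Pi$ of $\theta$ on $I$ satisfies $|\theta-\Pi|\le Ca$. The first assertion is immediate for $r\le1$. For $r>1$, equivalence of norms on polynomials gives $\|\nabla\Pi\|\le CR_Ia/H$, and $\|\nabla\theta-\nabla\Pi\|\le Ca/H$.

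The zeros of $\theta$ lie in $\{|\Pi|\le Ca\}$, whereas $\sup_I|\Pi|\ge(R_I-C)a$. Polynomials of bounded degree and supremum norm one on the unit cube form a compact set, and each has a null zero set. The measure of their sublevel sets $\{|\cdot|\le t\}$ therefore tends to zero uniformly as $t\to0$. Rescaling and the density bounds finish the proof. □

Fix $\alpha$ sufficiently small in terms of $c_0$, and take $R_0$ from Lemma 5.2. The cells with $R_I>R_0$ have total probability at most $s/(1-\alpha)\le s+\alpha$.

**5.3. Lemma.** *Under C1, C2 and C4, there is $C_0$ such that $\Pr(\|\check\beta-\beta\|\le C_0a)\to1$.*

*Proof.* Step 1 uses $O(K)$ sets $A$. By (5.2), the sum $\sum_A\sup_b|(P_1-P)(\psi_b1_A)|$ has mean at most $C\sqrt{K/N}\le Ca$. By the Efron–Stein inequality its variance is $O(1/N)=o(a^2)$. Thus it is at most $Ca$ with probability tending to one. Similarly, $\sum_A|P_1(A)-P(A)|=o_p(1)$.

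Taking for $\mathcal S$ the sets in cells with $R_I\le R_0$ gives $Q(\beta)\le Ca$.

Now let $v=(b-\beta)/\|b-\beta\|$. Every admissible $\mathcal S$ has probability at least $1-s-3\alpha$. By C2, its members that lie in a cell with $R_I\le R_0$, and whose box meets $\{|x^Tv|\ge c_0\}$, have probability at least $c_0-4\alpha$. On each of them $x^Tv$ has constant sign and absolute value at least $c_0/2$. Hence (5.1) gives $Q(b)\ge c(\|b-\beta\|\wedge1)-Ca$, and the assertion follows. □

Choose $M_1\ge\max(C_0,4/c_0)$ so that $\Phi(y)\le\alpha$ whenever $|y|\ge c_0M_1/2-1$. In the next lemma, $b$ and $h$ are nonrandom and satisfy
$$\eta\le h\le2M_1a/c_0,\qquad\|b-\beta\|\le5M_1h .$$
Let $W$ be the conditional mean of $\hat W=\hat W_{b,h}$ given the subsamples of Steps 1 and 2. For retained $z$ put $y_j=P(\psi_b1_{A_j})/\hat\nu(A_j)$ and $y(z)=y_{J+1}$.

**5.4. Lemma.** *Assume C1, C2 and C4, and let $c_*\le1$. The constants in Steps 2 and 3, and constants $R_1,C_3$, can be chosen independently of $c_*$ with the following property. There is an event $\mathcal E$, determined by Steps 1 and 2 and of probability tending to one, on which (a)–(d) hold.*

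*(a) The set $\mathcal G$ of retained points with $\theta(u)=0$ and $R_I\le R_0$ has $P(\mathcal G)\ge1-s-4\alpha$.*

*(b) For each retained $z$ there is $\bar x$ in the box of $x$, with $\|\bar x\|\le1/c_0$, such that*
$$|y(z)-\bar x^T(\beta-b)-\theta(u)|\le\{\alpha R_I/R_0+o(1)\}\eta .$$

*(c) At retained points with $R_I\le R_1$, we have $|W-\Phi(y/h)|\le\alpha/\lambda$.*

*(d) $P\{\lambda R_I|W|\,I(R_I>R_1)\}\le\Xi$, for a random variable $\Xi\le2\alpha$ with $E(1_{\mathcal E}\Xi)\le s$.*

*Moreover, for every $z$,*
$$E\{1_{\mathcal E}R_I^2\hat W(z)^2\}\le e^{C_3\lambda}.\tag{5.4}$$

*Proof.* Condition on a pilot estimate satisfying Lemma 5.3.

*Screening.* Choose $j_0$ so that the oscillation in Lemma 5.2 is at most $R_Ia/4$ at depth $j_0$. If $R_I\le R_0$, each screening statistic has mean $O(a/K)$ and variance $O(1/(NK))=O(a^2/K^2)$. For large $M_2$, such a cell is kept with probability at least $1-\alpha$. Poisson sampling makes the decisions independent across cells. The discarded cells of this kind therefore have mass at most $2\alpha$, with probability tending to one.

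If $R_I$ exceeds a sufficiently large constant, then on some screening subcube $\theta+X^T(\beta-\check\beta)$ has constant sign and absolute value at least $R_Ia/4$. Since $R_Ia\le C$, (5.1) shows that the corresponding statistic has mean at least $cR_Ia/K$ in absolute value. Bernstein's inequality gives
$$\Pr(I\text{ is kept})\le e^{-c\lambda R_I^2}.\tag{5.5}$$
In particular, with probability tending to one, every kept cell has $R_I\le\log N$.

*Normalization.* Let $\nu(A)=P(w1_A)$. In a cell with $R_I\le\log N$, C1 gives $E\hat\nu(A)=\nu(A)+O(\sqrt a\,P(A))$. Also $NP(A_J)\ge a^{-2}/(\log N)^C$. By Bernstein's inequality and a union bound, with probability tending to one,
$$|\hat\nu(A_{J+1})-\nu(A_{J+1})|\le a^{1/3}P(A_J)$$
throughout these cells. There are finitely many boxes. For small $\alpha_1$, the rule involving $\alpha_1$ therefore removes mass at most $\alpha$. The zeros of $\theta$ in cells with $R_I>R_0$ have mass at most $\alpha$. This proves (a).

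By additivity, $\hat\nu(A_j)=\nu(A_j)\{1+O(a^{1/3})\}$ at retained points, for every $j$. On kept cells $X^T(\beta-b)+\theta=O(a\log N)$. Hence, by C1,
$$y_j=\frac{P[w\{X^T(\beta-b)+\theta\}1_{A_j}]}{P(w1_{A_j})}+o(\eta).$$
Choose $j_1$ so that the oscillation of $\theta$ at depth $J$ is at most $\alpha\eta R_I/R_0$. This proves (b).

Put $y_{-1}=0$ and $\Delta_j=(y_j-y_{j-1})/h$, which is the conditional mean of $\hat\Delta_{j,g}$. Since $\lambda2^{-jr'}\ge c$ for $j\le J+1$, Lemma 5.2 gives
$$|\Delta_j|\le C_1R_I\lambda2^{-jr'},\qquad\sum_j|\Delta_j|\le C_2R_I\lambda.\tag{5.6}$$
The constants $C_1$ and $C_2$ do not depend on $D$ or $R_1$.

*The mean.* By independence, $W$ is obtained from (3.3) by replacing each $\hat\Delta_{j,g}$ with $\Delta_j$. Thus $|W|\le e^{C_2R_I\lambda}$. Choose $R_1\ge R_0$ so large that, for $R\ge R_1$ and $\lambda\ge1$, (5.5) applies and
$$(R\lambda e^{C_2R\lambda})^2e^{-c\lambda R^2}\le\alpha .$$
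Let $\Xi$ be the sum of $P(I)R_I\lambda e^{C_2R_I\lambda}$ over the kept cells with $R_I>R_1$. Its mean is at most $2\alpha s\le\alpha$, and its variance is $O(1/K)$. So $\Xi\le2\alpha$ with probability tending to one. Let $\mathcal E$ be the intersection of the events obtained so far. This proves (d).

Suppose that $R_I\le R_1$ and $D\ge e^2C_1R_1$. The $j$th Taylor polynomial then differs from $e^{\mathrm it\Delta_j}$ by at most $e^{-D_j}$. Since $D_j\ge cD\sqrt\lambda$ and $J\le C(1+\log\lambda)$, a large $D$ makes the sum of these errors at most $\alpha/(2\lambda)$. As $\sum_j\Delta_j=y/h$, assertion (c) follows.

*The second moment.* Step 3 uses $O(\lambda)$ subsamples, and $P(A_j)\ge c2^{-jq}/K$ at retained points. The standard deviation $v_j$ of $\hat\Delta_{j,g}$ therefore satisfies
$$v_j^2\le\frac{C\lambda K2^{jq}}{N\eta^2}\le C\lambda^22^{jq}.$$
The $L_2$ norm of the $j$th factor in (3.3) is at most
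$$\sum_{k\le D_j}\frac{(|\Delta_j|+v_j)^k}{k!}\le e^{|\Delta_j|}\{e\max(1,v_j/D_j)\}^{D_j}\le\exp\{|\Delta_j|+C(j+1)D_j\}.$$
The geometric decay of the degrees gives $\sum_j(j+1)D_j\le C\lambda$. Since the factors are independent, the conditional second moment of $\hat W(z)$ is at most $e^{CR_I\lambda}$. It is zero on a discarded cell. For $R_I\le R_1$ this proves (5.4). For larger $R_I$, multiply by (5.5) and maximize over $R_I$. □

### Proof of Theorem 3.1

*Proof.* We first treat (3.4). Choose $c_*$ so small that $C_3c_*\le1/8$, and that $e^{C_3\lambda}/K$ and $ae^{C_3\lambda}$ are $O(N^{-c})$.

*Localization.* Given Steps 1 and 2, the restrictions of $\hat W$ to different cells are independent. Hence (5.4) gives
$$E\{1_{\mathcal E}(P_3\hat W-PW)^2\}\le Ce^{C_3\lambda}(N^{-1}+K^{-1}).$$
At each level $l$, only $O(1)$ lattice points lie within $5M_1h_l$ of $\beta$. There are $O(1+\log\lambda)$ levels. Thus $P_3\hat W-PW=o_p(1)$ simultaneously at all these points.

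If $\|b-\beta\|\le\alpha c_0h$, Lemma 5.4(b) gives $|y|\le3\alpha h$ on $\mathcal G$. Then (a), (c) and (d) imply
$$PW\ge1-s-8\alpha .$$
If $M_1h\le\|b-\beta\|\le5M_1h$, let $v=(b-\beta)/\|b-\beta\|$. The set $\mathcal G\cap\{|X^Tv|\ge c_0\}$ has probability at least $s+c_0-4\alpha$, and $\Phi(y/h)\le\alpha$ on it. Since $0\le\Phi\le1$,
$$PW\le1-s-c_0+8\alpha .$$
For small $\alpha$ the gap between the two bounds is at least $c_0/2$.

Suppose that $\|b_{l+1}-\beta\|\le2M_1h_l$. The search region at level $l$ then contains a lattice point within $\alpha c_0h_l$ of $\beta$, and it lies within $5M_1h_l$ of $\beta$. The gap forces $\|b_l-\beta\|\le M_1h_l$. Lemma 5.3 starts the induction. Hence $\|b_0-\beta\|\le M_1\eta$ with probability tending to one.

*The final equation.* On this event $b_0$ belongs to a nonrandom set of $O(1)$ lattice points. It suffices to prove the following bounds for each of them. Put $h=M_1\eta/c_0$ and $\hat W=\hat W_{b_0,h}$. By C1,
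$$P(\hat WX\psi_b)=\hat\Gamma(\beta-b)+P(\hat WwX\theta)+O\big(P\{|\hat W|(\|b-\beta\|^2+\theta^2)\}\big),$$
where $\hat\Gamma=P(\hat WwXX^T)$. By (5.4) and the choice of $c_*$, the remainder is $o_p(1)(\|b-\beta\|+s\eta)$, uniformly over $\|b-\beta\|\le2M_1\eta$.

On $\mathcal G$ we have $|y|\le2h$, so $\Phi(y/h)\ge1/2$. Independence across cells gives $\hat\Gamma=P(WwXX^T)+o_p(1)$. By C2 and Lemma 5.4, its smallest eigenvalue is at least
$$c_0^3(c_0-4\alpha)/2-3\alpha c_0^{-3}-o_p(1),$$
which is bounded away from zero for small $\alpha$.

At retained points with $R_I\le R_1$, part (b) gives $|\theta|\le|y|+C\eta$. The function $|t|\Phi(t)$ is bounded and $|\theta|/\lambda\le R_1\eta$. Hence (c) gives $|W\theta|\le C\eta$. This product vanishes outside a set of probability $s$. Together with (d), we obtain
$$\|P(WwX\theta)\|\le C\eta(s+\Xi)=O_p(s\eta).$$
By (5.4) and independence across cells, the mean square of $P\{(\hat W-W)wX\theta\}$ on $\mathcal E$ is at most $Ca^2e^{C_3\lambda}/K\le C\lambda e^{C_3\lambda}/N$. By (5.2) and (5.4), replacing $P$ by $P_3$ costs $O_p(e^{C_3\lambda/2}N^{-1/2})$, uniformly in $b$.

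Comparing the criterion (3.4) at $\tilde\beta$ and at $\beta$ now gives
$$\|\tilde\beta-\beta\|=O_p\big(s\eta+\sqrt\lambda\,e^{C_3\lambda/2}N^{-1/2}\big).$$
Put $x=sN^{q/(4r+2q)}$. Then $\sqrt N\,s\eta\asymp x\lambda^{-(r+q)/(2r+q)}$, while $\sqrt\lambda\,e^{C_3\lambda/2}\le C(e+x^2)^{1/4}$. The error is therefore $O_p(s\eta+N^{-1/2})$.

*The remaining regime.* Suppose that $1/(\sigma\sqrt N)$ is the smaller entry in (3.1). Then $r\ge2q$ and $\sigma\ge N^{-1/10}$. We use the standard sieve and one-step construction (compare [2, 3]), keeping track of $\sigma$.

Let $\mathcal L$ consist of the functions $g=x^Tb(g)+g_*(u)$, where $g_*$ is a piecewise polynomial of degree below $r$ on $K_1\asymp N^{0.26}$ equal cubes. Write $\|\cdot\|_2$ for the $L_2(P)$ norm. By C5, $\|b(g)\|\le\|g\|_2/\sigma$. By C4, the projection $\Pi$ onto the piecewise polynomials is bounded in supremum norm. Since $g=(x-\Pi x)^Tb(g)+\Pi g$, it follows that
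$$\|g\|_\infty\le C\sqrt{K_1}\,\|g\|_2 .$$
Some $g_1\in\mathcal L$ with $b(g_1)=\beta$ approximates $g_0=x^T\beta+\theta$ uniformly within $CN^{-0.52}$.

Let $\check g$ minimize the check loss over $\mathcal L$ on one third of the sample. Fix $M$ and put $t=MN^{-0.37}$. On the sphere $\|g-g_1\|_2=t$, C1 shows that the expected loss exceeds that of $g_1$ by at least $ct^2$. By symmetrization and contraction, the supremum of the centred loss difference has expectation at most $Ct\sqrt{K_1/N}$. Convexity gives
$$\|\check g-g_1\|_2=O_p(N^{-0.37}),\qquad\|\check g-g_1\|_\infty=O_p(N^{-0.24}).$$

On the second third, estimate the form $B(g,g')=P(wgg')$ by the average $\hat B(g,g')$ of
$$N^{0.16}\,gg'\,I(0<Y-\check g\le N^{-0.16}).$$
Its bias in operator norm is $O_p(N^{-0.16})$. Its stochastic error has conditional mean square $O_p(K_1^2N^{-0.84})=O_p(N^{-0.32})$ in Frobenius norm. Define $\hat z\in\mathcal L^p$ by $\hat B(\hat z,g)=b(g)$ for all $g\in\mathcal L$. Then $\|\hat z\|_2=O_p(1/\sigma)$. With $P_n$ the empirical mean of the last third, set
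$$\tilde\beta=b(\check g)+P_n\{\hat z\,\psi(Y-\check g)\}.\tag{5.7}$$
By C1, the conditional mean of the correction is
$$-\hat B(\hat z,\check g-g_1)+\|\hat z\|_2\,O_p(N^{-0.52}+N^{-0.53}+N^{-0.61}).$$
The three errors come from approximation, estimation of $B$, and the quadratic remainder. The leading term equals $\beta-b(\check g)$, and the conditional standard deviation is $O(\|\hat z\|_2/\sqrt N)$. Hence $\tilde\beta-\beta=O_p(1/(\sigma\sqrt N))$.

In both regimes, the selection statement follows from the estimation bound. □

### Proof of Theorem 3.2

*Proof.* We use moment matching, as in [17, 18]. Define $H,K,a$ as in Section 3, but with $\lambda=\lceil\log(e+s^2N^{q/(2r+q)})\rceil$. For small constants $c_1,c_2$, put
$$A=c_1a,\qquad\Delta=c_2\min\{sA/\lambda,\ 1/(\sigma\sqrt N)\}.$$

A polynomial $g$ of degree at most $\lambda$ satisfies Bernstein's inequality $|g'(x)|\le\lambda\|g\|_\infty/\sqrt{A^2-x^2}$ on $(-A,A)$. Hence $|g(\Delta)-g(0)|\le2c_2s\|g\|_\infty$. By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\nu$ on $[-A,A]$ with total variation at most $2c_2s$. Its positive and negative parts have a common mass $t\le c_2s$.

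The probability measures
$$\mu_0=\frac{\delta_0+\nu^+}{1+t},\qquad\mu_1=\frac{\delta_\Delta+\nu^-}{1+t}$$
have the same moments up to order $\lambda$. Here $\delta_x$ is the unit mass at $x$. Their moments of any order $k\ge1$ differ by at most $3c_2sA^k$.

Let $\{B_j\}$ be a smooth nonnegative partition of unity with $O(K)$ members of bounded overlap, supported in cubes of side $O(H)$, whose derivatives of order $k$ are $O(H^{-k})$. Under hypothesis $i\in\{0,1\}$, draw the $\xi_j$ independently from $\mu_i$ and set
$$\beta=\beta^*+i\Delta v,\qquad\theta=m\sum_j(\xi_j-i\Delta)B_j .$$
For small $c_1$, the Hölder bound in C4 holds. The prior mean of $P\{\theta(U)\neq0\}$ is at most $Cc_2s$. By Markov's inequality, the sparsity constraint fails with prior probability at most $Cc_2$.

The regression function equals
$$X^T\beta^*+m(U)\sum_j\xi_jB_j(U)+i\Delta\{X^Tv-m(U)\}.$$
By Pinsker's inequality, deleting the last term changes the law of the sample by at most $C\sqrt N\Delta\sigma\le Cc_2$ in total variation.

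With probability tending to one, the support of every $B_j$ contains at most $CN/K$ design points. The Gram matrix of the functions $mB_j$ is then at most $CN/K$ times the identity. After the deletion, the responses can therefore be generated from independent variables $Z_j\sim N(\xi_j,\varsigma^2)$, with $\varsigma^2=cK/N$, by an affine map and added independent normal noise. Take $c_1$ so small that $A^2/\varsigma^2\le\lambda/e^2$.

Under $\mu_0$, the density of $Z_j$ is at least half the $N(0,\varsigma^2)$ density. The Hermite expansion therefore bounds the chi-square divergence for one coordinate by
$$2\sum_{k>\lambda}\frac{(3c_2s)^2(A/\varsigma)^{2k}}{k!}\le Cc_2^2s^2e^{-\lambda}\le\frac{Cc_2^2}K .$$
For small $c_2$ and large $N$, the two original mixtures are thus within $1/9$ in total variation. Each prior also puts mass at most $1/9$ outside the model. Every test between $\beta^*$ and $\beta^*+\Delta v$ then has maximal error at least $1/3$.

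The same conclusion holds for $\Delta=cN^{-1/2}$, by the two-point argument with $\theta=0$. The larger of the two values of $\Delta$ has order $\mathcal R_N$, which proves the estimation bound. For selection, choose $k$ with $|v_k|\ge p^{-1/2}$, and take $\beta^*_k=0$ with all other coordinates equal to one. □
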